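\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vc}{\mathbf{c}}\newcommand{\ve}{\mathbf{e}}\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}\newcommand{\vzero}{\mathbf{0}}
\newcommand{\Id}{\mathbf{I}}\newcommand{\mH}{\mathbf{H}}\newcommand{\mS}{\mathbf{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
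\newtheorem{model}{Model}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Parallel Generation of Contractive Markov Processes\\from One-Step Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow matching model of a Markov transition generates $n$ steps by $n$ consecutive ODE solves. \citet{kumar2026} ask whether this latency can be reduced, and suggest Picard iteration. We answer the question under the stability condition of their rollout theorem: the kernel on $\R^d$ contracts the Wasserstein distance $W_2$ by a factor $\rho<1$. We give an algorithm that uses $\operatorname{poly}(d,1/(1-\rho),\log n)$ rounds of solves, with total work nearly linear in $n$, and whose output has exactly the law of the sequential rollout. It needs no smoothness, log-concavity or isoperimetry, and it works under $W_p$ contraction for every $p>1$. This condition is sharp. Under $W_1$ contraction, every algorithm making subexponentially many finite-precision queries needs all $n$ rounds, even for a process that mixes in two steps. Polynomial dependence on $d$ is also necessary. Finally, Picard iteration itself can need all $n$ iterations under $W_\infty$ contraction.
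\end{abstract}

\section{Introduction}

Autoregressive flow models produce a time series one transition at a time. A velocity field is trained to carry a source draw to the next state, given the current one, and its ODE is solved once per step. \citet{kumar2026} study this construction for Markov processes. They show how to learn it from single trajectories, and they bound the rollout error when the target kernel is a Wasserstein contraction. Training is parallel across time, but generation is not, since each solve waits for the one before it. They leave the reduction of this latency open, naming parallel Picard iteration as a candidate.

A contractive process forgets its initial state geometrically, so one may hope to generate distant parts of a trajectory at the same time. Forgetting, however, is a property of distributions. It does not say how to join two pieces that were generated separately. This leads to our question:

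\textit{Given only a model of \textbf{one} transition of a stable Markov process, can we generate $n$ transitions in far fewer than $n$ rounds, without changing their joint law?}

\textit{We show that the answer is yes under $W_p$ contraction for every $p>1$, and no under $W_1$ contraction.}

Formally, let $P$ be a kernel on $\R^d$ such that
\begin{equation}
 W_p\big(P(\vy,\cdot),P(\vy',\cdot)\big)\le\rho\norm{\vy-\vy'}
 \qquad\text{for all }\vy,\vy'\in\R^d.\label{eq:contract}
\end{equation}
In one round, an algorithm may run many ODE solves of the one-step model in parallel. We count rounds.

The two obvious approaches fall short. Concatenating independent pieces leaves an invalid transition at each seam. Picard iteration repairs the seams only if two rollouts driven by the same noise approach each other. Condition \eqref{eq:contract} says that \emph{some} coupling of two rollouts does so, but the flow need not provide that coupling.

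\paragraph{Our approach.}
We draft short blocks in parallel. To attach a block to its predecessor, we change its starting state while holding its last state fixed, so that the next block remains valid. A Metropolis walk does this by moving along a ladder of block distributions that joins the old start to the new one. Nothing guarantees that this walk mixes, and we do not need it to. The contracting coupling, which the algorithm never sees, certifies that the walk crosses the ladder with noticeable probability. Reversibility then turns crossings into an exact sampler.

\subsection{Our results}

\textbf{Exact generation in polylogarithmically many rounds.}
Theorem~\ref{thm:main} shows that, for $p>1$, our algorithm finishes with probability $1-\delta$ within
\begin{equation}
 \mathcal R=\left(\frac d{1-\rho}\log\frac{8nM}{\sigma\delta}\right)^{C_p}\label{eq:rounds}
\end{equation}
rounds of at most $2n$ solves each. Here $M$ is the scale of the states and $\sigma$ is the noise level at which the flow is stopped. The output law is that of the sequential rollout for \emph{every} model, learned or exact. The assumptions affect only the running time. Corollary~\ref{cor:source} extends the result to transport from a Markov source.

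\textbf{Lower bounds.}
Theorem~\ref{thm:lower} shows that for $p=1$ no round can be saved, even with $\exp(c\rho^2d)$ queries and a process that is stationary after two steps. Thus neither fast mixing nor positive curvature in the sense of \citet{ollivier2009} suffices. For $p=\infty$, algorithms with polynomially many queries need $\widetilde\Omega(\min\{n,\rho\sqrt d\})$ rounds.

\textbf{Failure of Picard iteration.}
Proposition~\ref{prop:picard} gives a kernel satisfying \eqref{eq:contract} with $p=\infty$ and small $\rho$ on which Picard iteration of the exact flow map takes all $n$ iterations. Theorem~\ref{thm:main} applies to this kernel.

These are complexity results. The polynomial in \eqref{eq:rounds} has high degree, and we make no claim about practical speed.

\subsection{Related work}

Fixed-point methods reproduce the path determined by a fixed noise sequence \citep{shih2023,grazzi2025}. \citet{gonzalez2025} relate their convergence to the largest Lyapunov exponent of that recursion, and \citet{doukhan2026} show that recursions driven by common noise need not synchronize even for uniformly ergodic chains. Our hypothesis concerns only the transition law.

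\citet{liu2022} parallelize single-site dynamics under a Dobrushin-type condition. \citet{anari2024iso} sample smooth densities satisfying a log-Sobolev inequality in parallel. For general sequences, \citet{anari2024count} and \citet{anari2025} achieve $\widetilde O(n^{2/3})$ and $\widetilde O(n^{1/2})$ rounds using conditionals in arbitrary order. The former also show that next-step conditionals alone allow no speedup in general. We know of no earlier polylogarithmic bound, with work polynomial in $d$, that assumes only Wasserstein contraction. \citet{kou2026} prove round lower bounds for drawing a single diffusion sample. In our model such a draw costs one query, so our lower bounds concern a different obstruction.

Several of our ingredients are known. The outer loop follows the segmentwise resimulation of \citet{neal2002} and the coupled Jacobi decoding of \citet{so2025}. Correction by residual sampling is as in speculative decoding \citep{leviathan2023}. The walk is simulated tempering \citep{marinari1992}, and we use the overlap argument of \citet{lovasz1999}. \citet{guo2024} showed that the Wasserstein action of a curve can replace isoperimetry in annealed Langevin sampling. Our contribution is to extract such a curve from contraction with the last state pinned, and to follow it exactly at a cost polylogarithmic in the accuracy. The lower bound reveals hidden information round by round, in the manner of \citet{nemirovski1994}.

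\section{Preliminaries and notation}

\paragraph{Notation.}
Vectors are bold, $\norm\cdot$ is the Euclidean norm, and $\norm{\vu}_{L^p}=(\E\norm\vu^p)^{1/p}$. The letter $\vg$ denotes a standard Gaussian vector in $\R^d$. We write $W_{p,d_n}$ for the Wasserstein distance between trajectory laws under the metric $d_n(\vy,\vy')^2=\sum_{i\le n}\norm{\vy_i-\vy_i'}^2$. We use measurable optimal couplings and the gluing lemma freely \citep[Chapter~1 and Corollary~5.22]{villani2009}. The squared Hellinger distance $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ is jointly convex and satisfies $\TV\le H$ and $H^2\le2\TV$.

\paragraph{Flow matching.}
Draw $\vy^+\sim P(\vy,\cdot)$ independently of $\vg$, and set $\vz_t=(1-t)\vg+t\vy^+$. The velocity is $\vv_t(\vz,\vy)=\E[\vy^+-\vg\mid\vz_t=\vz]$, and its ODE has the same time marginals as $\vz_t$ \citep{lipman2023}. With $\sigma=(1-t)/t$, the law of $\vz_t/t$ is
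\[
 P_\sigma(\vy,\cdot)=P(\vy,\cdot)*\Normal(\vzero,\sigma^2\Id),
\]
whose density we write as $q_\sigma(\cdot\mid\vy)$. A forward solve samples from this density. A backward solve, carrying the divergence of the velocity, evaluates its logarithm \citep{chen2018}. A regular learned velocity defines positive densities $\widehat q_\sigma(\cdot\mid\vy)$ in the same way.

\paragraph{Stopping the flow.}
Suppose \eqref{eq:contract} holds with $1\le p\le2$ and $\rho<1$. Couple the chains $P$ and $P_\sigma$ optimally at each step, then add the noise. Their $L^p$ distance obeys $a_{i+1}\le\rho a_i+\sigma\sqrt d$. From a common start, their trajectory laws are therefore within
\begin{equation}
 n\sigma\sqrt d/(1-\rho)\label{eq:smooth}
\end{equation}
in $W_{p,d_n}$. So $\sigma=\epsilon(1-\rho)/(n\sqrt d)$ gives trajectory error at most $\epsilon$.

\section{Problem and model}

\begin{model}[Parallel access to a one-step flow]\label{model}
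A \emph{model} is a measurable family of positive probability densities $\widehat q_\sigma(\cdot\mid\vy)$. It is \emph{exact} if $\widehat q=q$. A \emph{sample query} $(\vy,\sigma)$ returns a fresh draw from $\widehat q_\sigma(\cdot\mid\vy)$. A \emph{likelihood query} $(\vx,\vy,\sigma)$ returns $\log\widehat q_\sigma(\vx\mid\vy)$. For the exact model we also allow a \emph{denoiser query}, which returns $\E[\vy^+\mid\vy^++\sigma\vg=\vx]=t\vx+(1-t)\vv_t(t\vx,\vy)$. Queries are made in rounds, and may depend on the answers from all earlier rounds.
\end{model}

Our algorithm uses only the first two kinds of query. Our lower bounds allow all three.

\begin{problem}[Parallel generation]
Given $\vy_0$, $n$ and $\sigma>0$, sample from the law of the \emph{sequential rollout} $\widehat\vy_0=\vy_0$, $\widehat\vy_{i+1}\sim\widehat q_\sigma(\cdot\mid\widehat\vy_i)$, $0\le i<n$, in few rounds.
\end{problem}

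\begin{assumption}[Contraction]\label{ass:contract}
The kernel $P$ has finite $p$th moments and satisfies \eqref{eq:contract} with $0\le\rho<1$.
\end{assumption}

The case $p=2$ is the contraction hypothesis of \citet[Theorem~2]{kumar2026}. Contraction for one $p$ implies it for every smaller $p$, so the upper bound only needs to treat $1<p\le2$.

\begin{assumption}[Accuracy and scale]\label{ass:model}
For all $\vy$ and $\sigma'\ge\sigma$, the densities $\widehat q_{\sigma'}(\cdot\mid\vy)$ and $q_{\sigma'}(\cdot\mid\vy)$ are within $\gamma$ in total variation. For a known $M\ge\sigma$, we have $\E\norm{\widehat\vy_i-\vy_0}\le M$ for all $i\le n$.
\end{assumption}

Under Assumption~\ref{ass:contract}, the exact model satisfies this with $\gamma=0$ and
\begin{equation}
 M=\frac{\sigma\sqrt d+\int\norm{\vu-\vy_0}P(\vy_0,\mathrm d\vu)}{1-\rho}.\label{eq:M}
\end{equation}

\paragraph{The ladder.}
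Fix $\delta\in(0,1)$ and set
\begin{equation}
 \theta=\frac{1+\rho}2,\quad \kappa=\frac1{1-\theta},\quad A=\frac{8n^2M}\delta,\quad L=\log\frac A\sigma,\quad
 k=\Big\lceil\kappa\log\frac{96\kappa\sqrt d\,A}\sigma\Big\rceil.\label{eq:params}
\end{equation}
A \emph{block} is a tuple $\vw=(\vw_1,\dots,\vw_k)$ of states. Let $\Pi_\vy$ be the law of $k$ steps of the sequential rollout from the \emph{start} $\vy$. Appendix~\ref{app:ladder} fixes a multiple $N$ of $6$, polynomial in $d$ and $k$. Put $r=N^{-p/(2p-1)}$ and $T=256N(N+1)$.

Given two starts $\vy,\vy'$, define a start and a noise amplitude at each level $j=0,\dots,N$ by
\[
 (\vy^j,a_j)=\begin{cases}
 (\vy,\ \sigma e^{3Lj/N}),&0\le j\le N/3,\\
 (\vy+(3j/N-1)(\vy'-\vy),\ A),&N/3\le j\le2N/3,\\
 (\vy',\ \sigma e^{3L(N-j)/N}),&2N/3\le j\le N.
 \end{cases}
\]
The block density at level $j$ is
\begin{equation}
 \pi_j(\vw)=\prod_{i=1}^k\widehat q_{\sigma_{j,i}}(\vw_i\mid\vw_{i-1}),\qquad
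 \vw_0=\vy^j,\qquad \sigma_{j,i}=\sigma+(a_j-\sigma)\theta^i.\label{eq:ladder}
\end{equation}
Thus $\pi_0=\Pi_\vy$ and $\pi_N=\Pi_{\vy'}$. The ladder raises the noise, moves the start, and lowers the noise again. The added noise decays along the block and is negligible at its last state.

\paragraph{The walk.}
From $(j,\vw)$, choose $j'=j\pm1$ uniformly, and stay put if $j'\notin\{0,\dots,N\}$. Otherwise let $o$ be the odd one of $j,j'$, and propose
\begin{equation}
 \vw_i'=\vw_i+r\sigma_{o,i}\,\vg_i\quad(i<k),\qquad \vw'_k=\vw_k,\label{eq:proposal}
\end{equation}
with independent $\vg_i$. Move to $(j',\vw')$ with probability $\min\{1,\pi_{j'}(\vw')/\pi_j(\vw)\}$. A step takes one round of $k$ likelihood queries. The proposal is symmetric, so the walk is reversible for the measure $\mu=\sum_j\delta_j\otimes\pi_j$, of mass $N+1$.

An \emph{excursion} starts at level $0$ or $N$. It stops at the first positive time at which the level is $0$ or $N$, or after $T$ steps, whichever is earlier. It \emph{crosses} if it stops at the end opposite to where it started.

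\begin{algorithm}[t]
\caption{Parallel generation by recoupling}\label{alg}
\begin{algorithmic}[1]
\Function{Recouple}{$\vw,\vy,\vy'$}
\State Run an excursion from $(0,\vw)$. If it crosses, \Return its final block.
\State Repeatedly draw $\vw'\sim\Pi_{\vy'}$ and run an excursion from $(N,\vw')$.
\State \Return the first $\vw'$ whose excursion does not cross.
\EndFunction
\State For $b=1,\dots,B=\lceil n/k\rceil$ in parallel, set $\vu_b=\vy_0$ and draw $\vw^{(b)}\sim\Pi_{\vy_0}$. \Comment{sweep $0$}
\Loop\Comment{sweeps $1,2,\dots$}
\State Set $\vu_1'=\vy_0$ and $\vu'_b=\vw^{(b-1)}_k$ for $b\ge2$.
\State If $\vu'_b=\vu_b$ for all $b$, \Return the first $n$ states of $(\vw^{(1)},\dots,\vw^{(B)})$.
\State In parallel where $\vu'_b\ne\vu_b$, set $\vw^{(b)}=\textsc{Recouple}(\vw^{(b)},\vu_b,\vu'_b)$, then $\vu_b=\vu_b'$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Main results}

We first state the guarantee for one block and deduce the guarantee for a trajectory. We then turn to what no algorithm can do, and finally to Picard iteration. All proofs are in Appendix~\ref{app:proofs}.

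\subsection{From one block to a trajectory}

\begin{proposition}[Recoupling]\label{prop:recouple}
For any model and any $\vy,\vy'$, if $\vw\sim\Pi_\vy$, then $\textsc{Recouple}(\vw,\vy,\vy')$ has law $\Pi_{\vy'}$. Suppose also that Assumptions~\ref{ass:contract} and~\ref{ass:model} hold with $1<p\le2$ and $\gamma\le1/(3200Nk^3)$, and that $\norm{\vy-\vy'}\le A$. Then the output has the same last state as $\vw$ with probability at least $1/(256N)$.
\end{proposition}

The proof shows where $p>1$ matters. Contraction couples neighboring levels so that a block moves by order $1/N$ in $L^p$, in units of the noise. A displacement below the proposal radius $r$ is matched by a step of the walk. A larger one is absorbed by the Gaussian noise, with failure probability proportional to its size. Over the whole ladder these failures total order $(Nr)^{1-p}$. Proposals with low acceptance probability total order $Nr^p$. Both can be made small when $p>1$, but not when $p=1$.

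When a block keeps its last state, the next block needs no repair. The expected number of blocks under repair thus decays geometrically.

\begin{theorem}[Parallel generation]\label{thm:main}
For each $1<p\le2$ there is a constant $C_p$ such that the following hold, with $\mathcal R$ as in \eqref{eq:rounds}.
\begin{enumerate}
\item[(a)] For every model, Algorithm~\ref{alg} terminates almost surely and returns an exact sample of the sequential rollout.
\item[(b)] Under Assumptions~\ref{ass:contract} and~\ref{ass:model} with $\gamma\le1/\mathcal R$, it terminates within $\mathcal R$ rounds with probability at least $1-\delta$. Each round has at most $2n$ queries.
\end{enumerate}
\end{theorem}

By \eqref{eq:smooth}, the exact model yields a trajectory within $\epsilon$ of the chain $P$ at a cost polylogarithmic in $n/\epsilon$. The kernel may be atomic, multimodal or singular. The accuracy required of a learned model is only inverse polylogarithmic in $n$.

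\begin{remark}[Finite precision]
If likelihood answers have error at most $\epsilon'$, each acceptance probability changes by at most $2k\epsilon'$. Couple the perturbed and unperturbed runs, and stop them after $\mathcal R$ rounds. Under (b), the perturbed output is then within $\delta+4n\mathcal R\epsilon'$ of the sequential rollout in total variation.
\end{remark}

In the transport problem of \citet{kumar2026}, the output should also follow a given source trajectory. We can retain their recursion at almost every step.

\begin{corollary}[Transport from a Markov source]\label{cor:source}
Suppose Assumption~\ref{ass:contract} holds with $1<p\le2$, the model is exact, and $M$ is given by \eqref{eq:M}. Let $\vx_{0:n}$ be a Markov trajectory with kernel $P_X$. Let $\Phi_{\vx,\vy}$ be measurable maps, each evaluated by one query, that push $P_X(\vx,\cdot)$ to $P(\vy,\cdot)$. For $\eta\in(0,1)$, one can compute a trajectory with
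\[
 \widehat\vy_{i+1}=\Phi_{\vx_i,\widehat\vy_i}(\vx_{i+1})
\]
at all but $\eta n+k$ indices, whose law is within \eqref{eq:smooth} of the chain $P$ in $W_{p,d_n}$. With probability at least $1-\delta$, this takes $O(\mathcal R/\eta)$ rounds.
\end{corollary}

\subsection{Lower bounds}

\begin{theorem}[Round lower bounds]\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $\rho\in(0,1)$, let $m\ge1$ be an integer with $2m$ dividing $d$, and suppose $s=c\rho^2d/m^2\ge C\log d$. Let $n\le e^s$. Consider a randomized algorithm that makes at most $e^s$ queries to the exact model, where an adaptive adversary may perturb each likelihood or denoiser answer by at most $e^{-s}$.
\begin{enumerate}
\item[(a)] If $m=1$ and the algorithm uses fewer than $n$ rounds, it fails on a kernel satisfying Assumption~\ref{ass:contract} with $p=1$.
\item[(b)] If the algorithm uses fewer than $\min\{n,m/2\}$ rounds, it fails on a kernel satisfying Assumption~\ref{ass:contract} with $p=\infty$.
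\end{enumerate}
Failure means that the output law is at $W_{1,d_n}$ distance at least $\frac\rho{16}\sqrt{d/m}$ from the trajectory law of $P$. In both cases, the transitions are supported in $[-10,10]^d$ and $P^2(\vy,\cdot)$ does not depend on $\vy$.
\end{theorem}

Part (a) is matched by the sequential rollout. In part (b), taking $m$ of order $\rho\sqrt{d/\log(nd)}$ covers all algorithms with polynomially many queries.

The hard process moves to a uniformly random codeword and attaches a hidden label, which depends on the old and new codewords. Sampling reveals the label of a random transition. Decoys of tiny mass prevent any query from revealing the label of a \emph{chosen} transition, which is what joining two pieces requires.

\subsection{Picard iteration}

Let $\Phi_\vy$ be the exact flow map from $\Normal(\vzero,\Id)$ to $P(\vy,\cdot)$. For independent $\vg_1,\dots,\vg_n$, let $\vy_0=\vzero$ and $\vy_i=\Phi_{\vy_{i-1}}(\vg_i)$. The Picard iterates are $\vy_i^{(\ell)}=\Phi_{\vy_{i-1}^{(\ell-1)}}(\vg_i)$, with $\vy^{(0)}_i=\vy_0^{(\ell)}=\vzero$.

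\begin{proposition}[Picard iteration can save nothing]\label{prop:picard}
There are universal $c,C>0$ such that the following holds. Let $\rho\le1/8$, let $d$ be a power of two with $\rho^2d\ge C$, and let $n\le e^{c\rho^2d}$. There is a kernel, whose transitions are Gaussian mixtures, that satisfies Assumption~\ref{ass:contract} with $p=\infty$ and for which
\[
 \Pp\big(\norm{\vy_n^{(\ell)}-\vy_n}\ge c\rho\sqrt d\ \text{ for all }1\le\ell<n\big)\ge\tfrac12.
\]
\end{proposition}

\section{Conclusion}

A one-step flow for a $W_p$-contractive process, $p>1$, can generate a long trajectory exactly in a number of rounds polylogarithmic in its length. For $p=1$ it cannot, and Picard iteration can fail for every $p$.

The right power of $d$ remains open. For $p=2$, it lies between $1/2$ and the value $9$ given by our proof. Our running-time bound also assumes uniform total-variation accuracy of a learned model, and we do not know whether a small average velocity error is enough.

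\appendix
\section{Proofs}\label{app:proofs}

\subsection{Geometry of the ladder}\label{app:ladder}

Lemma~\ref{lem:path} constructs a random path along the ladder with short steps. Lemma~\ref{lem:accept} shows that proposals are rarely rejected with high probability. Throughout this subsection, the additional hypotheses of Proposition~\ref{prop:recouple} are in force.

\paragraph{Choice of $N$.}
Write $\zeta=12L/N$ and $\omega=r/(8\sqrt k)$. Let $N$ be the least multiple of $6$ such that
\begin{equation}
 \zeta\le r\le\tfrac12,\qquad
 Nk\Big[d\,e^{-\omega^2/(2d\zeta^2)}+\omega^{1-p}(\kappa\sqrt d\,\zeta)^p\Big]\le\tfrac18,\qquad
 Nk^3(6r\sqrt d)^p\le\tfrac1{1600}.\label{eq:N}
\end{equation}
We have $\kappa,L\le k$, and our choice of $r$ gives
\[
 Nr=N^{\frac{p-1}{2p-1}},\qquad (Nr)^{1-p}=Nr^p=N^{-\frac{(p-1)^2}{2p-1}}.
\]
Hence $N\le(2dk)^{C'_p}$ for a constant $C_p'$. For $p=2$ we get $N\le d^3\operatorname{poly}(k)$.

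Let $j$ be even and let $j'\in\{j-1,j+1,j+2\}$ be a level. Since $N/3$ is even, $j$ and $j'$ lie in a common third of the ladder. Therefore
\[
 \beta_{jj'}:=\norm{\vy^j-\vy^{j'}}+|a_j-a_{j'}|\le\zeta a_j.
\]
Since $\sigma_{j,i}\ge a_j\theta^i$ and $\theta\ge1/2$, we obtain, with $\sigma_{j,0}=a_j$,
\begin{equation}
 |\sigma_{j,i}-\sigma_{j',i}|\le\beta_{jj'}\theta^i\le\zeta\sigma_{j,i}\le\tfrac12\sigma_{j,i},
 \qquad \sigma_{j,i-1}\le2\sigma_{j,i}.\label{eq:scales}
\end{equation}
Also, $\sum_{j\text{ even}}\beta_{j,j+2}\le3A$.

We need one Gaussian estimate. The laws $\Normal(\vu,\tau^2\Id)$ and $\Normal(\vu',\tau'^2\Id)$ have Hellinger affinity
\[
 \Big(1-\frac{(\tau-\tau')^2}{\tau^2+\tau'^2}\Big)^{d/2}\exp\Big(-\frac{\norm{\vu-\vu'}^2}{4(\tau^2+\tau'^2)}\Big).
\]
With $\Delta=\norm{\vu-\vu'}+\sqrt d\,|\tau-\tau'|$, it follows that $H^2\le2\min\{1,(\Delta/\tau)^2\}$. In particular,
\begin{equation}
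 H^2\le2(\Delta/\tau)^p,\qquad \TV\le2\Delta/\tau.\label{eq:gauss}
\end{equation}

\begin{lemma}[A path with short steps]\label{lem:path}
There is a coupling of blocks $\vw^j\sim\pi_j$, $j=0,2,\dots,N$, such that with probability at least $3/4$, for every even $j<N$,
\begin{equation}
 \vw_k^j=\vw_k^{j+2},\qquad \norm{\vw_i^j-\vw_i^{j+2}}\le2\omega\sigma_{j,i}\quad(i<k).\label{eq:short}
\end{equation}
\end{lemma}

\begin{proof}
We first couple two levels of the exact model, one state at a time. We then glue these couplings and pass to the given model.

Fix an even $j<N$ and put $\beta=\beta_{j,j+2}$. Start from $\vw_0=\vy^j$ and $\vw_0'=\vy^{j+2}$. If no failure has occurred before step $i$, draw $(\vu,\vu')$ from a $W_p$-optimal coupling of $P(\vw_{i-1},\cdot)$ and $P(\vw'_{i-1},\cdot)$, and set
\[
 \Delta_i=\norm{\vu-\vu'}+\sqrt d\,\beta\theta^i.
\]
Then add the noise in one of two ways.
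\begin{enumerate}
\item[(i)] If $i<k$ and $\Delta_i\le\omega\sigma_{j,i}$, set $\vw_i=\vu+\sigma_{j,i}\vg$ and $\vw'_i=\vu'+\sigma_{j+2,i}\vg$ with the same $\vg$. Declare failure if $\norm{\vw_i-\vw_i'}>2\omega\sigma_{j,i}$.
\item[(ii)] Otherwise, couple $\Normal(\vu,\sigma_{j,i}^2\Id)$ and $\Normal(\vu',\sigma_{j+2,i}^2\Id)$ maximally. Declare failure if $\vw_i\ne\vw_i'$.
\end{enumerate}
After a failure, complete the two blocks independently and set the later $\Delta_i$ to zero. Both blocks have the correct laws, and \eqref{eq:short} holds if no failure occurs.

Let $D_i$ equal $\norm{\vw_i-\vw'_i}$ if there is no failure through step $i$, and zero otherwise. Since $\norm\vg_{L^p}\le\sqrt d$, in both cases $\norm{D_i}_{L^p}\le\norm{\Delta_i}_{L^p}$. Contraction gives
\[
 \norm{\Delta_i}_{L^p}\le\rho\norm{D_{i-1}}_{L^p}+\sqrt d\,\beta\theta^i.
\]
As $D_0\le\beta$ and $\kappa(\theta-\rho)=1$, induction and \eqref{eq:scales} give
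\begin{equation}
 \norm{\Delta_i}_{L^p}\le\kappa\sqrt d\,\beta\theta^i\le\kappa\sqrt d\,\zeta\sigma_{j,i}.\label{eq:Delta}
\end{equation}

A failure in (i) requires $\zeta\norm\vg>\omega$, which has probability at most $2d\,e^{-\omega^2/(2d\zeta^2)}$. By \eqref{eq:gauss} and \eqref{eq:Delta}, a failure in (ii) at a step $i<k$ has probability at most
\[
 2\,\E\Big[\frac{\Delta_i}{\sigma_{j,i}}\mathbf 1\{\Delta_i>\omega\sigma_{j,i}\}\Big]
 \le2\omega^{1-p}(\kappa\sqrt d\,\zeta)^p.
\]
Summed over $i<k$ and the $N/2$ values of $j$, these two bounds total at most $1/8$ by \eqref{eq:N}. A failure at step $k$ has probability at most $2\kappa\sqrt d\,\beta\theta^k/\sigma$. Summed over $j$, this is at most $6\kappa\sqrt d\,Ae^{-k/\kappa}/\sigma\le1/16$ by \eqref{eq:params}.

Glue the couplings for successive $j$. Each block of the exact model is within $k\gamma$ of $\pi_j$ in total variation. Attaching maximal couplings therefore adds at most $Nk\gamma\le1/16$ to the failure probability.
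\end{proof}

\begin{lemma}[Acceptance]\label{lem:accept}
Let $j$ be even and let $j'=j\pm1$ be a level. Draw $\vw\sim\pi_j$ and draw $\vw'$ by \eqref{eq:proposal}. Then $\Pp(\pi_{j'}(\vw')<\pi_j(\vw)/4)\le1/(32N)$.
\end{lemma}

\begin{proof}
We bound each factor of the likelihood ratio by a Hellinger distance. Put $\ve_i=\vw'_i-\vw_i$ and $\ve_0=\vy^{j'}-\vy^j$. These increments are independent of $\vw$. Given the increments and $\vw_1,\dots,\vw_{i-1}$, the state $\vw_i$ has density $\widehat f$, and the $i$th factor of the ratio is $\widehat g(\vw_i)/\widehat f(\vw_i)$, where
\[
 \widehat f=\widehat q_{\sigma_{j,i}}(\cdot\mid\vw_{i-1}),\qquad
 \widehat g=\widehat q_{\sigma_{j',i}}(\cdot+\ve_i\mid\vw_{i-1}+\ve_{i-1}).
\]
Let $f,g$ be the same densities for the exact model. Joint convexity, contraction and \eqref{eq:gauss} give
\[
 H^2(f,g)\le2\Big(\frac{\norm{\ve_{i-1}}+\norm{\ve_i}}{\sigma_{j,i}}+\sqrt d\,\zeta\Big)^p.
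\]
By \eqref{eq:scales} and $\zeta\le r$, we have $\norm{\ve_i}_{L^p}\le\frac32r\sqrt d\,\sigma_{j,i}$ and $\norm{\ve_{i-1}}_{L^p}\le3r\sqrt d\,\sigma_{j,i}$. Since $H^2(\widehat f,\widehat g)\le3H^2(f,g)+12\gamma$, we get
\[
 \E H^2(\widehat f,\widehat g)\le6(6r\sqrt d)^p+12\gamma.
\]
On the set $\{\widehat g<(1-\frac1{2k})^2\widehat f\}$ we have $(\widehat f^{1/2}-\widehat g^{1/2})^2\ge\widehat f/(4k^2)$. This set therefore has $\widehat f$-probability at most $4k^2H^2(\widehat f,\widehat g)$. If no $\vw_i$ falls in its set, the ratio is at least $(1-\frac1{2k})^{2k}\ge1/4$. A union bound gives failure probability at most
\[
 24k^3\big[(6r\sqrt d)^p+2\gamma\big]\le\frac{48}{1600N}\le\frac1{32N}.\qedhere
\]
\end{proof}

\subsection{Recoupling}

\begin{proof}[Proof of Proposition~\ref{prop:recouple}]
Exactness follows from reversibility. For the success probability, we express the crossing probability as a Dirichlet energy and bound it below along the path of Lemma~\ref{lem:path}.

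\emph{Exactness.}
Let $f(\vw')$ be the probability that an excursion from $(N,\vw')$ crosses. The time reversal of a crossing is a crossing. By reversibility with respect to $\mu$, the final block of a crossing from $(0,\vw)$, $\vw\sim\pi_0$, thus has sub-probability law $f\pi_N$. Let $\lambda=\int f\dd\pi_N$ be its mass. With probability $1-\lambda$ the function instead enters its loop, which returns a block with law $(1-f)\pi_N/(1-\lambda)$. The two contributions sum to $\pi_N$. The first step of an excursion points off the ladder with probability $1/2$. Hence $f\le1/2$, and each trial of the loop succeeds with probability at least $1/2$.

The walk never changes the last state, so it remains to show that $\lambda\ge1/(256N)$.

\emph{Crossing probability as an energy.}
Let $K$ be the kernel of the walk. Let $\psi(j,\vw)$ be the probability that the walk from $(j,\vw)$ visits level $N$ before level $0$. Then $\psi=0$ on level $0$, $\psi=1$ on level $N$, and $\psi=K\psi$ elsewhere. Without the time limit $T$, the crossing probability is $\lambda_\infty=\int K\psi(0,\cdot)\dd\pi_0$. Since $\int(\psi-K\psi)\dd\mu=0$,
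\[
 \lambda_\infty=\int(1-K\psi)(N,\cdot)\dd\pi_N=\int\psi(\psi-K\psi)\dd\mu.
\]
The right side is the Dirichlet form of $\psi$. For even $j$ and a level $j'=j\pm1$, define
\[
 E_{jj'}(\vw)^2=\E_{\vw'}\Big[\min\Big\{1,\frac{\pi_{j'}(\vw')}{\pi_j(\vw)}\Big\}\big(\psi(j',\vw')-\psi(j,\vw)\big)^2\Big],
\]
with $\vw'$ drawn by \eqref{eq:proposal}. Every accepted move joins an even level to an odd one, so reversibility gives
\begin{equation}
 \lambda_\infty=\frac12\sum_{(j,j')}\int E_{jj'}^2\dd\pi_j,\label{eq:energy}
\end{equation}
where the sum is over these $N$ pairs.

\emph{The energy is large.}
Call $\vw$ \emph{good} for $(j,j')$ if the event $\pi_{j'}(\vw')<\pi_j(\vw)/4$ has probability at most $1/8$ over $\vw'$. If $\vw$ is good, Markov's inequality shows that, with probability at least $3/4$ over $\vw'$,
\begin{equation}
 |\psi(j',\vw')-\psi(j,\vw)|\le\sqrt{32}\,E_{jj'}(\vw).\label{eq:good}
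\end{equation}
By Lemma~\ref{lem:accept}, a draw from $\pi_j$ is good except with probability $1/(4N)$. With probability at least $1/2$, the path of Lemma~\ref{lem:path} therefore satisfies \eqref{eq:short} and is good for all $N$ pairs.

On this event, fix an even $j<N$. The proposals to level $j+1$ from $\vw^j$ and from $\vw^{j+2}$ have the same last state. On the other states they are Gaussian with the same covariance. By \eqref{eq:short} and \eqref{eq:scales}, their means are at Mahalanobis distance at most $4\omega\sqrt k/r=1/2$. So the two proposal laws are within $1/4$ in total variation, and some block $\vw'$ satisfies \eqref{eq:good} for both. Consequently,
\[
 |\psi(j+2,\vw^{j+2})-\psi(j,\vw^j)|\le\sqrt{32}\,\big(E_{j,j+1}(\vw^j)+E_{j+2,j+1}(\vw^{j+2})\big).
\]
Sum over $j$ and use $\psi(0,\cdot)=0$ and $\psi(N,\cdot)=1$. By Cauchy--Schwarz, $\sum_{(j,j')}E_{jj'}(\vw^j)^2\ge1/(32N)$ on this event. Taking expectations in \eqref{eq:energy} gives $\lambda_\infty\ge1/(128N)$.

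\emph{The time limit.}
Let $\tau$ be the length of an unlimited excursion from $(0,\vw)$, $\vw\sim\pi_0$. By reversibility, $\Pp(\tau>\ell)$ is the $\mu$-measure of walks whose first visit to an end level occurs at time $\ell$ and at level $0$. These events are disjoint for $\ell\ge0$, so $\E\tau\le N+1$. Thus $\lambda\ge\lambda_\infty-(N+1)/T\ge1/(256N)$.
\end{proof}

\subsection{Trajectory generation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Once a sweep changes no start, no later sweep would change anything. We may therefore let the sweeps continue forever. Let $\vu_b^\ell$ be the start of block $b$ after sweep $\ell$. Let $\mathcal F_b$ be generated by all the randomness that blocks $1,\dots,b$ use in all sweeps.

Information passes only from a block to its successor, so every $\vu_b^\ell$ is $\mathcal F_{b-1}$-measurable. Proposition~\ref{prop:recouple} and induction on $\ell$ give the invariant
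\begin{equation}
 \text{given $\mathcal F_{b-1}$, block $b$ after sweep $\ell$ has law }\Pi_{\vu_b^\ell}.\label{eq:invariant}
\end{equation}

\emph{Part (a).}
By induction on $b$, block $b$ does not change after sweep $b-1$, and by then its start is the last state of the final block $b-1$. The algorithm thus stops by sweep $B$. By \eqref{eq:invariant}, each final block has the rollout law given all earlier final blocks.

\emph{Part (b).}
By \eqref{eq:invariant}, $\vu_b^\ell$ has the law of $\widehat\vy_i$ for $i=k\min\{\ell,b-1\}\le n$. Hence $\Pp(\norm{\vu_b^\ell-\vu_b^{\ell-1}}>A)\le2M/A$. Put $c_b^\ell=\Pp(\vu_b^\ell\ne\vu_b^{\ell-1})$, so that $c_1^\ell=0$. Applying Proposition~\ref{prop:recouple} conditionally on $\mathcal F_{b-1}$ gives
\begin{equation}
 c_{b+1}^{\ell+1}\le\Big(1-\frac1{256N}\Big)c_b^\ell+\frac{2M}A.\label{eq:decay}
\end{equation}
This recursion can be iterated at most $B\le n$ times before it reaches $b=1$. Therefore
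\[
 \sum_bc_b^\ell\le n\,e^{-(\ell-1)/(256N)}+\frac{2n^2M}A.
\]
At $\ell=S:=1+\lceil256N\log(4n/\delta)\rceil$, the right side is at most $\delta/2$. So the algorithm stops by sweep $S$ except with probability $\delta/2$.

These sweeps make at most $nS$ calls to \textsc{Recouple}. Except with probability $\delta/2$, each call uses at most $J=\lceil\log_2(2nS/\delta)\rceil$ trials. The number of rounds is then at most
\[
 k+S(J+1)(T+k+1)=O\big(N^3\log^2(2nN/\delta)\big).
\]
By \eqref{eq:params} and $N\le(2dk)^{C'_p}$, a large enough $C_p$ makes both this quantity and $3200Nk^3$ at most $\mathcal R$. If $B\ge2$, a round contains at most $Bk\le2n$ queries. If $B=1$, it contains one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Follow each block by $\lceil k/\eta\rceil$ steps of the recursion $\Phi$, driven by the source. Recompute these steps whenever the last state of the block changes, and use the last of them as the start of the next block. At most $\eta n+k$ steps then lie in blocks.

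Condition on the source. The start of block $b+1$ is a fixed function of the last state of block $b$, so \eqref{eq:invariant} and the proof of (a) are unchanged. The output therefore has the law of the sequential procedure that uses $P_\sigma$ within blocks and $\Phi$ between them.

In that procedure, $\widehat\vy_{0:i}$ is a function of $\vx_{0:i}$ and independent randomness. Given this history, $\vx_{i+1}$ has law $P_X(\vx_i,\cdot)$, as in \citet[Lemma~1]{kumar2026}. Each $\Phi$-step thus has kernel $P$, and the coupling behind \eqref{eq:smooth} gives the error bound.

Each intermediate start $\vu_b^\ell$ is a state of the same procedure, begun from $\vy_0$ at some block boundary. It obeys the moment bound \eqref{eq:M}, so \eqref{eq:decay} still holds. Each sweep takes $\lceil k/\eta\rceil$ additional rounds.
\end{proof}

\subsection{The round lower bounds}

We define a random kernel and check contraction. Lemma~\ref{lem:hide} shows that a query cannot detect a label it has not seen. We then simulate the oracle without looking at the labels that the algorithm would need.

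\paragraph{The kernels.}
Let $D=d/2$, $\alpha=\rho/(2\sqrt m)$ and $\epsilon=e^{-2s}$. A greedy packing and Hoeffding's inequality give a code $\mathcal C\subset\{\pm1\}^D$ with $|\mathcal C|\ge e^{D/8}$ and pairwise Euclidean distances at least $\sqrt D$. For each ordered pair of codewords, draw an independent uniform label $\vh(\vc,\vc')\in\{\pm1\}^D$.

Split the label coordinates into $m$ equal groups. For $\chi\in[0,1]$, let $\mS_\chi$ multiply group $l$ by $\min\{1,(m\chi-l+1)_+\}$. For $0\le l\le m$, let $\boldsymbol\xi^l(\vc,\vc')$ equal $\vh(\vc,\vc')$ on the first $l$ groups, with independent uniform $\{-1,0,1\}$ entries elsewhere. Let $Q_{\vc,\chi}$ be the mixture of the following laws on $\R^d$:
\begin{itemize}
\item the \emph{background}, which is uniform on $\{\pm10\}^d$ and has mass $\epsilon$;
\item for each $\vc'\in\mathcal C$ and $0\le l\le m$, the \emph{component} $(\vc',l)$, which is the law of $(\vc',\alpha\mS_\chi\boldsymbol\xi^l(\vc,\vc'))$. Its mass is $\epsilon/|\mathcal C|$ if $l<m$, and $(1-(m+1)\epsilon)/|\mathcal C|$ if $l=m$.
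\end{itemize}
The law $Q_{\vc,0}$ depends on neither $\vc$ nor the labels.

For a state $\vy$ with first half $\vy'$, let $\vc$ be a codeword nearest to $\vy'$ and put $\chi=(1-2\norm{\vy'-\vc}/\sqrt D)_+$. Define
\[
 \text{(a)}\quad P(\vy,\cdot)=\chi Q_{\vc,1}+(1-\chi)Q_{\vc,0},\qquad\qquad
 \text{(b)}\quad P(\vy,\cdot)=Q_{\vc,\chi}.
\]
In (a), ``component'' refers to a component of $\chi Q_{\vc,1}$. The initial state is $\vy_0=(\vc_0,\vzero)$ for a fixed codeword $\vc_0$.

The curve $\chi\mapsto\alpha\mS_\chi\boldsymbol\xi$ has speed at most $\alpha\sqrt{Dm}=\rho\sqrt D/2$. Hence, for fixed $\vc$, the kernel is $(\rho\sqrt D/2)$-Lipschitz in $\chi$, with respect to $W_1$ in (a) and $W_\infty$ in (b). The function $\chi$ is $(2/\sqrt D)$-Lipschitz, and it is positive only on disjoint balls around the codewords. Subdividing the segment between two states at a point where $\chi=0$, if their nearest codewords differ, proves \eqref{eq:contract}.

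The kernel depends only on the first half of the current state, while the first half of the next state has a fixed law. So $P^2(\vy,\cdot)$ does not depend on $\vy$.

For a query $(\vx,\vy,\sigma)$, the \emph{weight} of a component is its contribution to the density $q_\sigma(\vx\mid\vy)$.

\begin{lemma}[Labels are hidden]\label{lem:hide}
Fix a query with $\chi>0$, a component $(\vc',l)$ and a group $g\le l$. In (b), suppose $\chi\ge g/m$. Condition on the first $g-1$ groups of $\vh(\vc,\vc')$. If $c$ is small enough, then with probability at least $1-e^{-4s}$ the weight of the component is at most $e^{-6s}q_\sigma(\vx\mid\vy)$.
\end{lemma}

\begin{proof}
At high noise the background dominates the component. At low noise the component $(\vc',g-1)$ does. Write $\phi$ for the $\Normal(0,\sigma^2)$ density, and take $c$ small enough that $8s\le D/16$.

Suppose $\sigma\ge100$. Jensen's inequality with weights $(1\pm0.1)/2$ gives $\cosh(10t)\ge e^{|t|-0.01}$ for all real $t$. So for $|v|\le1$ and any $x$,
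\[
 \frac{\phi(x-v)}{\frac12\phi(x-10)+\frac12\phi(x+10)}\le e^{0.01+50/\sigma^2}\le e^{0.015}.
\]
The component is supported in $[-1,1]^d$ and has mass at most $e^{-D/8}$. Its weight is therefore at most $\epsilon^{-1}e^{0.03D-D/8}\le e^{-6s}$ times the contribution of the background.

Suppose $\sigma<100$. The weight of $(\vc',l)$ divided by that of $(\vc',g-1)$ is at most $\epsilon^{-1}\prod_aZ_a$, where $a$ ranges over the coordinates of groups $g,\dots,l$ and
\[
 Z_a=\frac{3\,\phi(x_a-\alpha_ah_a)}{\phi(x_a-\alpha_a)+\phi(x_a)+\phi(x_a+\alpha_a)}.
\]
Here $h_a$ is the label sign and $\alpha_a\in[0,\alpha]$ is its amplitude, which equals $\alpha$ on group $g$. With $t=\alpha_ax_a/\sigma^2$ and $b=\alpha_a^2/(2\sigma^2)$, averaging over $h_a$ gives
\[
 \big(\E\sqrt{Z_a}\big)^2=\frac{3(1+\cosh t)}{2(e^b+2\cosh t)}\le\max\Big\{\frac3{e^b+2},\frac34\Big\}.
\]
The inequality holds because the middle expression is monotone in $\cosh t\in[1,\infty)$. The bound is at most $1$ for every $a$. On group $g$ it is at most $e^{-c_1\alpha^2}$ for a universal $c_1>0$. That group has $D/m$ coordinates, and $\alpha^2D/m=\rho^2d/(8m^2)$. So $\E\prod_a\sqrt{Z_a}\le e^{-8s}$ for small $c$. By Markov's inequality, $\prod_aZ_a\le e^{-8s}$ except with probability $e^{-4s}$.
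\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We define an ideal oracle, show that a legal adversary can imitate it, and show that no algorithm succeeds against it.

\emph{The ideal oracle.}
A codeword $\vc$ is \emph{opened} in the first round that contains a query with nearest codeword $\vc$ and $\chi>0$. At that time, the pair $(\vc,\vc')$ is \emph{sealed} if $\vc'$ has been opened in the same or an earlier round. The labels $\vh(\vc,\vc')$ of all unsealed pairs are revealed. Each $\vc$ has at most $e^s$ sealed pairs.

In (a), sealed labels are never revealed, and we put $g=1$ in every round. In (b), we put $g=\tau$ in round $\tau$. After the queries of that round are chosen, the first $g$ groups of all sealed labels are revealed.

If $\chi=0$, or if $\chi\le g/m$ in (b), then $P(\vy,\cdot)$ depends only on revealed signs, and the ideal oracle answers exactly. Otherwise it deletes every component $(\vc',l)$ with $(\vc,\vc')$ sealed and $l\ge g$. It computes likelihoods and denoisers from the remaining measure. A sample that comes from a deleted component is replaced by $\vzero$.

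Ideal answers depend only on revealed signs. Given the history, all unrevealed signs are therefore independent and uniform.

\emph{The ideal answers are legal.}
When a query is chosen, groups $g,\dots,m$ of the relevant sealed labels are unrevealed, so Lemma~\ref{lem:hide} applies to each deleted component. There are at most $e^s$ queries, each deleting at most $me^s$ components. Except with probability $me^{-2s}$, the deleted components of every numerical query carry at most a fraction $me^{-5s}$ of the density.

On that event, log-likelihoods change by at most $2me^{-5s}$ and denoisers by at most $20\sqrt d\,me^{-5s}$. Both are below $e^{-s}$, since $s\ge C\log d$. Some sample comes from a deleted component with probability at most $e^{2s-D/8}$.

Let the adversary return the ideal numerical answer whenever it is legal, and the true answer otherwise. For large $C$, the real and ideal runs then agree with probability at least $7/8$.

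\emph{The ideal run fails.}
Call an output \emph{plausible} if there are codewords $\vc_1,\dots,\vc_n$ with
\[
 \norm{\widehat\vy_i-(\vc_i,\alpha\vh(\vc_{i-1},\vc_i))}<\alpha\sqrt{D/8}\qquad(1\le i\le n).
\]
The only candidate for $\vc_i$ is the codeword nearest to the first half of $\widehat\vy_i$, so the candidates are determined by the output.

Suppose that for every $i$, the codeword $\vc_{i-1}$ is opened and the pair $(\vc_{i-1},\vc_i)$ is unsealed. Then $\vc_0,\dots,\vc_{n-1}$ are opened in strictly increasing rounds, which takes at least $n$ rounds. The algorithm uses fewer, so for some $i$ the codeword $\vc_{i-1}$ is unopened or the pair is sealed. At least $D/2$ signs of that label are unrevealed; in (b), this is because there were fewer than $m/2$ rounds.

Plausibility requires the output to get fewer than $D/8$ of these signs wrong. By Hoeffding's inequality, this has probability at most $e^{-D/16}\le1/8$.

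Hence there is a fixed choice of labels for which the real output is plausible with probability at most $1/4$. The true trajectory has the exact form $(\vc_i,\alpha\vh(\vc_{i-1},\vc_i))_{i\le n}$ with probability at least $1-n(m+1)\epsilon\ge3/4$. Under any coupling, the two trajectories are thus at distance at least $\alpha\sqrt{D/8}=\frac\rho8\sqrt{d/m}$ with probability at least $1/2$.
\end{proof}

\subsection{Failure of Picard iteration}

\begin{proof}[Proof of Proposition~\ref{prop:picard}]
We use two antipodal points on a rotating axis. The optimal coupling rotates them. The flow map instead exchanges them with probability proportional to the angle, and these exchanges sustain one another.

View $\R^d$ as $D=d/2$ planes, and let $\vy^\circ\in\R^D$ collect the first coordinate of each plane. Let $\mH$ be an orthogonal matrix with entries $\pm D^{-1/2}$. Define angles $\boldsymbol\vartheta=\rho\mH\vy^\circ$ and directions $\ve_l=(\cos\vartheta_l,\sin\vartheta_l)$. Under $P(\vy,\cdot)$, plane $l$ independently receives $\pm\ve_l$ with a uniform sign, plus $\Normal(\vzero,\sigma^2\Id)$ noise. Using the same signs and noise at two states proves \eqref{eq:contract} with $p=\infty$.

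The flow acts separately on each plane. Along $\ve_l$ it is the increasing rearrangement, and in the orthogonal direction it multiplies by $\sigma$. As $\sigma\to0$, it converges to
\[
 \vx_l\mapsto\ve_l\operatorname{sign}\langle\ve_l,\vx_l\rangle,
\]
locally uniformly in $(\vartheta_l,\vx_l)$ away from $\langle\ve_l,\vx_l\rangle=0$. For fixed $n$, all iterates therefore converge almost surely to those of this limit map. It suffices to prove the claim for the limit map with probability $3/4$, and then take $\sigma$ small and halve $c$.

The iterate $\vy_n^{(\ell)}$ is the recursion restarted from $\vzero$ at time $n-\ell\ge1$. For $i\ge n-\ell$, let $\vv_i\in\R^D$ be the difference between the first coordinates of the true and restarted states. Put $\tau=\rho^2/(1024\pi)$. Call time $i$ \emph{separated} if
\begin{equation}
 \norm{\vv_i}^2\ge\frac{\tau D}{64\pi}\qquad\text{and}\qquad
 \norm{\mH\vv_i}_1\ge\tfrac12\sqrt D\,\norm{\vv_i}.\label{eq:separated}
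\end{equation}

\emph{The first condition makes the second likely.}
Negating the noise in one plane negates that entry of $\vv_i$. So, given the past and the magnitudes of the entries, their signs are independent and uniform. Khintchine's inequality $\E|\sum_l\pm a_l|\ge\norm{\mathbf a}/\sqrt2$ \citep{szarek1976} shows that $\norm{\mH\vv_i}_1$ has conditional mean at least $\sqrt{D/2}\,\norm{\vv_i}$. It is a convex $2\sqrt D$-Lipschitz function of the signs. A convex $1$-Lipschitz function of independent signs deviates from its mean by $t$ with probability at most $C_1e^{-c_1t^2}$ \citep{talagrand1995}. Hence, given the first condition, the second fails with probability at most $C_1e^{-c_2\rho^2D}$.

\emph{The first condition holds initially and propagates.}
Every state has $\norm{\boldsymbol\vartheta}^2\le\rho^2D\le D/64$, so at most $D/64$ of its angles lie outside $[-1,1]$. At the restart time this gives $\norm{\vv_i}^2\ge\frac{63}{64}D\cos^21\ge D/4$.

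Now suppose that time $i$ is separated. By Cauchy--Schwarz, at least $D/16$ entries of $\mH\vv_i$ have magnitude at least $\norm{\vv_i}/(4\sqrt D)$. In those planes, the angles of the two states differ by at least $\rho\sqrt{\tau/(1024\pi)}=\tau$. In at least $D/32$ of them, both angles lie in $[-1,1]$.

In each such plane, independently, the next two signs differ with probability at least $\tau/\pi$. When they do, the corresponding entry of $\vv_{i+1}$ has magnitude at least $2\cos1>1$. By Chernoff's bound, the first condition holds at time $i+1$ except with probability $e^{-c_3\rho^2D}$.

A union bound over the at most $n^2$ pairs $(\ell,i)$ shows that, for suitable $c$ and $C$, time $n$ is separated for every $\ell$ with probability at least $3/4$. The first condition in \eqref{eq:separated} then gives the claim.
\end{proof}

\end{document}
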